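\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{booktabs}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\va}{\bm{\alpha}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vd}{\bm{\Delta}}
\newcommand{\mA}{\bm{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Short Convergence Proof for Hierarchical Federated Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated multi-task learning (HFedMTL) trains one model per base station (BS) by averaging dual updates from terminals. The main theorem of Yi \emph{et al.} bounds the number of BS iterations needed for a target accuracy, and rests on two separate analyses, one for the terminals and one for the BSs. In this paper, we replace both by one lemma whose proof has two steps. Once the curvature of the conjugate loss is moved into the quadratic part of the dual, shrinking a step by a factor $\eta$ keeps at least $\eta$ times its separable part and multiplies its quadratic cost by $\eta^2$. This gives the geometric rate at both tiers with no loss in the constants. We also show that the iteration threshold printed in the theorem is false: its prefactor $1-\beta$, where $\beta$ is the rate, should be $1/\beta$. We prove the corrected theorem and show that its threshold is optimal up to an absolute constant.
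\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Multi-Task Learning, Dual Coordinate Ascent, Convergence Analysis
\end{IEEEkeywords}

\section{Introduction}
Much of the data in a cellular network stays on the terminals that collect it. Federated learning trains models on such data \cite{fedavg}, and federated multi-task learning (MTL) fits several related models at once \cite{mocha}. In the hierarchical method HFedMTL of Yi \emph{et al.} \cite{yi}, terminals run stochastic dual coordinate ascent (SDCA), each base station (BS) averages their updates, and a cloud server couples the tasks. The resource budget is then allocated according to a convergence theorem \cite[Theorem 1]{yi}, so it is useful to have a proof of that theorem which is easy to check.

The closest earlier work is the analysis of CoCoA \cite{cocoa}, which \cite{yi} follows. It has two parts. For the terminals, \cite[Proposition 1]{cocoa} builds a local primal-dual pair and adapts the duality-gap argument of \cite{sdca}. For the averaging step, \cite[Theorem 2]{cocoa} expands the block objectives, reassembles the global one, applies a strong concavity inequality, and tunes a parameter until two remainders cancel. Later, \cite{tree} extends this to tree networks while keeping both parts. \cite{adding} gives primal-dual rates, but for a different local subproblem and with a different data constant. Recently, \cite{note} gives a compact account of the SDCA argument, which does not cover the averaging step.

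In this paper, we handle both parts by comparing one quadratic form with its block-diagonal part. The ingredients have precedents. Testing a point between the iterate and a maximizer is standard \cite{rt,cocoa}, a related rescaling appears in \cite{kns}, and our use of Jensen's inequality is that of \cite{cocoa}. Adding the curvature of the conjugate loss to the Gram matrix is familiar from 2-norm soft-margin classifiers \cite{svm}. The comparison of quadratic forms is the stable decomposition condition of subspace correction theory \cite{xu}, whose convex versions include \cite{park,jpx}. In particular, \cite{parksharp} shows that a block-separable convex term does not worsen the Gauss--Seidel contraction factor of a positive definite quadratic. Our key lemma is an elementary statement of the same kind for parallel updates. For a single task the resulting rate is that of \cite{cocoa}, and we do not claim it as new. Our contributions are the following.
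\begin{enumerate}
\item We derive the terminal rate and the BS rate from one short lemma. The proof is self-contained and uses no local primal problem, primal-dual gap or cancellation of remainders.
\item We show that the threshold printed in \cite[Theorem 1]{yi} is false. We prove the geometric bound behind it in full, together with the threshold that this bound does imply.
\item We solve one family of instances exactly, and find that the corrected threshold is optimal up to an absolute constant.
\end{enumerate}

Section II sets up the model and the claim under study. Section III describes HFedMTL and splits its dual. Section IV proves convergence, Section V gives the lower bound and the counterexample, and Section VI concludes.

\section{System Model and Problem Formulation}

\subsection{System Model}
We use the model of \cite{yi}. There are $N$ BSs, one for each task. BS $b$ has $n_b$ samples $\vx_b^i\in\mathbb{R}^d$, whose indices are partitioned into nonempty sets $I_{b,1},\ldots,I_{b,N_b}$ held by its $N_b$ terminals. Between two server updates, the reference model $\vr_b\in\mathbb{R}^d$ is fixed and task $b$ minimizes
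\begin{equation}\label{eq:primal}
\frac{1}{n_b}\sum_{i=1}^{n_b}\cL(\vw_b^\intercal\vx_b^i)+\frac{\lambda_1}{2}\|\vw_b\|^2+\frac{\lambda_2}{2}\|\vw_b-\vr_b\|^2,
\end{equation}
where $\lambda_1>0$ and $\lambda_2\ge0$. The loss $\cL$ is convex and $(1/\gamma)$-smooth, i.e., $\cL'$ is $(1/\gamma)$-Lipschitz. It may depend on the sample, for example through a label, and we suppress this dependence. Table~\ref{tb:notation} lists further notation.

\begin{table}[t]
\centering
\caption{Notations.}
\label{tb:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\lambda$ & $\lambda_1+\lambda_2$\\
$\mA_b$ & Matrix with columns $\vx_b^i/n_b$\\
$T^*$ & $\max_b N_b$\\
$\bar n$ & $\frac1N\sum_b n_b$\\
$\tilde n_b$ & $\max_t|I_{b,t}|$\\
$\vu_I$ & Vector equal to $\vu$ on $I$ and zero elsewhere\\
$\cL^*(a)$ & $\sup_z\{az-\cL(z)\}$\\
\bottomrule
\end{tabular}
\end{table}

The dual objective is $D(\va)\triangleq\frac1N\sum_b D_b(\va_b)$, where
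\begin{equation}\label{eq:dual}
\begin{split}
D_b(\va_b)\triangleq{}&c_b-\frac{1}{n_b}\sum_{i=1}^{n_b}\cL^*(-\alpha_b^i)\\
&-\frac{\lambda_2}{\lambda}\vr_b^\intercal\mA_b\va_b-\frac{1}{2\lambda}\|\mA_b\va_b\|^2.
\end{split}
\end{equation}
The constant $c_b$ does not depend on $\va_b$ and cancels in every gap. A point is \emph{feasible} if its dual value is finite, and $\va^*$ denotes a maximizer of $D$.

\subsection{Problem Formulation}
As in \cite{yi}, the interaction between terminals is measured by any $\sigma\ge\max_b\sigma_{b,\min}$, where
\begin{equation}\label{eq:sigma}
\sigma_{b,\min}\triangleq\max_{\vu\ne\bm{0}}\,n_b^2\,\frac{\sum_t\|\mA_b\vu_{I_{b,t}}\|^2-\|\mA_b\vu\|^2}{\|\vu\|^2}.
\end{equation}
A vector supported on one terminal shows that $\sigma\ge0$. Let $\Theta$ be the local accuracy of Assumption~\ref{as:local} below, and put
\begin{equation}\label{eq:beta}
\eta_b(s)\triangleq\frac{\lambda n_b\gamma}{s+\lambda n_b\gamma},\qquad
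\beta\triangleq\frac{1-\Theta}{T^*}\min_b\eta_b(\sigma).
\end{equation}
The problem is to find a number $K$ of BS iterations for which
\begin{equation}\label{eq:target}
\E\big[D(\va^*)-D(\va^{(K)})\big]\le\epsilon_D.
\end{equation}

Theorem 1 of \cite{yi} is stated with $\lambda\gamma/(n_b\sigma+\lambda\gamma)=\eta_b(n_b^2\sigma)$ in place of $\eta_b(\sigma)$, which gives a rate $\beta_0\le\beta$. Its proof bounds the left side of \eqref{eq:target} by $(1-\beta_0)^K$ times the initial gap, and quotes the bound $\bar n$ for that gap. Its statement, however, asserts \eqref{eq:target} whenever
\begin{equation}\label{eq:printed}
K>(1-\beta_0)\log(\bar n/\epsilon_D).
\end{equation}
The last line of that proof reaches \eqref{eq:printed} by replacing a sufficient number of iterations with a smaller number. Section V shows that \eqref{eq:printed} does not imply \eqref{eq:target}, so the literal statement cannot be proved. We prove the geometric bound, with $\beta$ and hence also with $\beta_0$, and the correct threshold.

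\section{Hierarchical Federated Multi-Task Learning}
HFedMTL has three nested iterations.
\begin{itemize}
\item In a \emph{terminal iteration}, terminal $t$ draws $i\in I_{b,t}$ uniformly and maximizes $D_b$ over coordinate $i$ of its local copy of $\va_b^{(k)}$. After $H_b$ such SDCA steps it returns the total increment $\vd_t$, which is supported in $I_{b,t}$.
\item In a \emph{BS iteration}, the increments are averaged:
\begin{equation}\label{eq:update}
\va_b^{(k+1)}=\va_b^{(k)}+\frac{1}{N_b}\sum_{t=1}^{N_b}\vd_t.
\end{equation}
\item In a \emph{server iteration}, the reference models are refreshed after $K$ BS iterations.
\end{itemize}
As in \cite{yi}, the convergence theorem concerns the $K$ BS iterations within one server iteration.

Our analysis collects the curvature guaranteed by the loss and by the regularizer in the single quadratic form
\begin{equation}\label{eq:Q}
Q_b(\vu)\triangleq\frac{\gamma}{2n_b}\|\vu\|^2+\frac{1}{2\lambda}\|\mA_b\vu\|^2.
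\end{equation}
What remains of the dual is separable and concave.

\begin{lemma}\label{lem:split}
For every feasible $\va_b$ there are concave functions $g_i:\mathbb{R}\to[-\infty,\infty)$ with $g_i(0)=0$ such that, for all $\vu$,
\begin{equation}\label{eq:split}
D_b(\va_b+\vu)-D_b(\va_b)=\sum_{i=1}^{n_b}g_i(u^i)-Q_b(\vu).
\end{equation}
This function of $\vu$ attains its maximum on every linear subspace.
\end{lemma}
\begin{proof}
This restates the standard fact that $\cL^*(a)-\gamma a^2/2$ is convex. The Appendix gives the details, including a proof of that fact.
\end{proof}

\section{Convergence Analysis of HFedMTL}

\subsection{One Inequality for Both Tiers}
We use the same notion of gap for a sample, a terminal and a whole task.

\begin{definition}
For $I\subseteq\{1,\ldots,n_b\}$ and feasible $\va_b$, let
\begin{equation}
\cE_I(\va_b)\triangleq\max_{\operatorname{supp}\vu\subseteq I}D_b(\va_b+\vu)-D_b(\va_b).
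\end{equation}
\end{definition}
A step supported in $I$ leaves the maximum unchanged. It therefore lowers $\cE_I$ by exactly the amount by which it raises $D_b$.

\begin{lemma}\label{lem:key}
Let $I_1,\ldots,I_m$ partition $I$, and let $s\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\sum_{t=1}^m\|\mA_b\vu_{I_t}\|^2\le\|\mA_b\vu\|^2+\frac{s}{n_b^2}\|\vu\|^2
\end{equation}
for all $\vu$ supported in $I$. Then, at every feasible $\va_b$,
\begin{equation}
\sum_{t=1}^m\cE_{I_t}(\va_b)\ge\eta_b(s)\,\cE_I(\va_b).
\end{equation}
\end{lemma}
\begin{proof}
Write $\eta=\eta_b(s)\in(0,1]$ and let $\vu$ attain $\cE_I(\va_b)$. By \eqref{eq:hyp} and $\|\vu\|^2\le2n_bQ_b(\vu)/\gamma$,
\begin{equation}\label{eq:compare}
\sum_tQ_b(\vu_{I_t})\le Q_b(\vu)+\frac{s\|\vu\|^2}{2\lambda n_b^2}\le\frac{Q_b(\vu)}{\eta}.
\end{equation}
Now try the step $\eta\vu_{I_t}$ in block $t$. Concavity and $g_i(0)=0$ give $g_i(\eta v)\ge\eta g_i(v)$, so
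\begin{align*}
\sum_t\cE_{I_t}(\va_b)&\ge\sum_{i\in I}g_i(\eta u^i)-\eta^2\sum_tQ_b(\vu_{I_t})\\
&\ge\eta\sum_{i\in I}g_i(u^i)-\eta\,Q_b(\vu)=\eta\,\cE_I(\va_b).\qedhere
\end{align*}
\end{proof}

\subsection{The Convergence Bound}
The theorem allows any local solver that meets the following condition from \cite{cocoa,yi}. Corollary~\ref{cor:sdca} verifies it for SDCA.

\begin{assumption}\label{as:local}
There are $\Theta_b\in[0,1]$ such that, from any feasible $\va_b$ and conditionally on the past, terminal $t$ returns $\vd_t$ supported in $I_{b,t}$, with $\va_b+\vd_t$ feasible and
\begin{equation}
\E\big[\cE_{I_{b,t}}(\va_b+\vd_t)\big]\le\Theta_b\,\cE_{I_{b,t}}(\va_b).
\end{equation}
We write $\Theta\triangleq\max_b\Theta_b$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\cL$ be $(1/\gamma)$-smooth and let Assumption~\ref{as:local} hold. For any reference models, any feasible $\va^{(0)}$ and any positive $G\ge D(\va^*)-D(\va^{(0)})$,
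\begin{equation}\label{eq:rate}
\E\big[D(\va^*)-D(\va^{(K)})\big]\le(1-\beta)^KG.
\end{equation}
In particular, if $\Theta<1$, then \eqref{eq:target} holds whenever
\begin{equation}\label{eq:K}
K\ge\frac1\beta\log\frac{G}{\epsilon_D}.
\end{equation}
For the initialization $\va^{(0)}=\bm{0}$, $\vr_b=\bm{0}$ of \cite{yi} and the usual normalization $\cL\ge0$, $\cL(0)\le1$, one may take $G=1$, and hence also $G=\bar n$.
\end{theorem}
\begin{proof}
Condition on the first $k$ BS iterations and write $\va_b=\va_b^{(k)}$. Then
\begin{align*}
&\E\big[D_b(\va_b^{(k+1)})-D_b(\va_b)\big]\\
&\quad\stackrel{(a)}{\ge}\frac1{N_b}\sum_t\E\big[D_b(\va_b+\vd_t)-D_b(\va_b)\big]\\
&\quad\stackrel{(b)}{\ge}\frac{1-\Theta}{N_b}\sum_t\cE_{I_{b,t}}(\va_b)\\
&\quad\stackrel{(c)}{\ge}\beta\big(D_b(\va_b^*)-D_b(\va_b)\big),
\end{align*}
where $(a)$ is concavity applied to \eqref{eq:update}, $(b)$ is Assumption~\ref{as:local}, and $(c)$ is Lemma~\ref{lem:key} for the partition into terminals, with $s=\sigma$. Thus every BS iteration multiplies the expected gap of each task by at most $1-\beta$. Iterating and averaging over $b$ gives \eqref{eq:rate}, and $1-\beta\le e^{-\beta}$ shows that \eqref{eq:K} suffices.

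For the last claim, $\cL^*\ge-\cL(0)\ge-1$ gives $D_b\le c_b+1$, while $-\cL^*(0)=\inf\cL\ge0$ gives $D_b(\bm{0})\ge c_b$.
\end{proof}

Applied one tier lower, the same lemma yields the value of $\Theta_b$ that \cite{yi} imports from \cite[Proposition 1]{cocoa}. As there, the data are scaled to the unit ball.

\begin{corollary}\label{cor:sdca}
If $\|\vx_b^i\|\le1$ for all samples and the terminals run $H_b$ SDCA steps, then Assumption~\ref{as:local}, and hence Theorem~\ref{thm:main}, holds with
\begin{equation}\label{eq:theta}
\Theta_b=\Big(1-\frac{\lambda n_b\gamma}{1+\lambda n_b\gamma}\,\frac1{\tilde n_b}\Big)^{H_b}.
\end{equation}
\end{corollary}
\begin{proof}
The partition of $I=I_{b,t}$ into singletons satisfies \eqref{eq:hyp} with $s=1$. One SDCA step lowers $\cE_I$ in expectation by $\frac1{|I|}\sum_{i\in I}\cE_{\{i\}}$, which is at least $\eta_b(1)\cE_I/\tilde n_b$ by Lemma~\ref{lem:key}. Repeat this $H_b$ times.
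\end{proof}

\noindent\textit{Remark}: Lemma~\ref{lem:key} takes the place of the seven-step chain \cite[(19)]{yi}, the inequality \cite[(20)]{yi} that the chain quotes, and the separate primal-dual analysis behind \eqref{eq:theta}. No parameter is tuned, because $\eta$ is read off from \eqref{eq:compare}. This also explains why the same function $\eta_b(\cdot)$ appears at both tiers.

\section{Tightness and Numerical Results}
Finally, we examine instances whose iterates have a closed form. They show that the dependence of \eqref{eq:K} on each of $1-\Theta$, $\eta_b(\sigma)$ and $T^*$ is needed.

\begin{theorem}\label{thm:lower}
For every $m\ge2$, $\lambda>0$ and $\Theta\in[0,1)$, there is an instance with $N=1$, $n_1=N_1=m$ and $\gamma=\sigma=\sigma_{1,\min}=1$, and a local solver satisfying Assumption~\ref{as:local}, such that with $\eta=\eta_1(1)$,
\begin{equation}\label{eq:exact}
D(\va^*)-D(\va^{(K)})=\frac12\Big(1-\frac{(1-\sqrt\Theta)\eta}{m}\Big)^{2K}.
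\end{equation}
The initial gap is $G=1/2$, and \eqref{eq:target} requires $K\ge\frac1{4\beta}\log(G/\epsilon_D)$.
\end{theorem}
\begin{proof}
Take $m$ unit vectors with sum zero, such as the vertices of a regular polygon, and give one to each terminal. Let $\cL(z)=(z-1)^2/2$, $\vr_1=\bm{0}$ and $\va^{(0)}=\bm{0}$. Then $\cL^*(a)=a+a^2/2$ and $\mA_1\bm{1}=\bm{0}$. Hence $\sigma_{1,\min}=1$, $\va^*=\bm{1}$ and
\[
D(\va^*)-D(\va)=\frac1{2m}\|\bm{1}-\va\|^2+\frac1{2\lambda}\|\mA_1\va\|^2.
\]
Let each terminal return $1-\sqrt\Theta$ times its optimal increment. Its objective is a parabola, so its gap is multiplied by exactly $\Theta$.

At $\va=(1-\delta)\bm{1}$ the total gap is $\delta^2/2$. Adding $v$ to one coordinate raises $D$ by $\frac1m\big(\delta v-\frac{v^2}{2\eta}\big)$, which is largest at $v=\eta\delta$. So \eqref{eq:update} keeps the iterate in this form and multiplies $\delta$ by $1-(1-\sqrt\Theta)\eta/m$. Starting from $\delta=1$ gives \eqref{eq:exact}. Since $1-\sqrt\Theta\le1-\Theta$ and $\beta\le1/2$, this factor is at least $1-\beta\ge e^{-2\beta}$, and the lower bound on $K$ follows.
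\end{proof}

For a counterexample to \eqref{eq:printed}, take the values $m=5$, $\lambda_1=10^{-4}$, $\lambda_2=10^{-6}$ and $\epsilon_D=0.01$ used in \cite{yi}, and let the terminals run SDCA with any $H_1\ge1$. The data and the loss are normalized, and Assumption~\ref{as:local} holds with \eqref{eq:theta}. Since $\log500<7$, the choice $K=7$ satisfies \eqref{eq:printed} for every $\beta_0\in[0,1]$.

One SDCA step solves a one-sample subproblem exactly, so the true gap is \eqref{eq:exact} with $\Theta=0$. As $\eta/m<\lambda$, after seven iterations it is at least
\[
\tfrac12(1-14\lambda)>0.499,
\]
whereas the target is $0.01$. By \eqref{eq:exact}, reaching the target takes about $1.94\times10^4$ iterations. The threshold \eqref{eq:K}, with $\Theta=0$ and $G=1/2$, is about $3.88\times10^4$.

\noindent\textit{Remark}: The budget condition in \cite[Theorem 2]{yi} is derived from \eqref{eq:printed}, so it should use the iteration count \eqref{eq:K} instead.

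\section{Conclusion}
We have written the dual of HFedMTL as a separable concave function minus one quadratic form, and obtained the convergence rates of the terminals and the BSs from a single scaling inequality. This proves the geometric bound of \cite{yi} with constants at least as good. The threshold printed there fails, and $\beta^{-1}\log(G/\epsilon_D)$ BS iterations are sufficient and, in the worst case, necessary up to a factor of four.

\appendix[Proof of Lemma \ref{lem:split}]
Smoothness gives
\[
\cL(z)=\min_y\Big\{\cL(y)+\cL'(y)(z-y)+\frac{(z-y)^2}{2\gamma}\Big\},
\]
with the minimum attained at $y=z$. Inserting this in the definition of $\cL^*$ and maximizing over $z$ first,
\[
\cL^*(a)=\sup_y\Big\{ay-\cL(y)+\frac\gamma2\big(a-\cL'(y)\big)^2\Big\}.
\]
Thus $\cL^*(a)-\gamma a^2/2$ is a supremum of affine functions of $a$. By \eqref{eq:dual} and \eqref{eq:Q}, it follows that
\[
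D_b(\va_b)=c_b+\sum_if_i(\alpha_b^i)-Q_b(\va_b),
\]
where each $f_i$ is an infimum of affine functions. Since $Q_b(\va_b+\vu)=Q_b(\va_b)+\nabla Q_b(\va_b)^\intercal\vu+Q_b(\vu)$, identity \eqref{eq:split} holds with
\[
g_i(v)=f_i(\alpha_b^i+v)-f_i(\alpha_b^i)-v\,\partial_iQ_b(\va_b).
\]
Each $g_i$ vanishes at zero and is an infimum of affine functions. It is therefore concave, upper semicontinuous and bounded above by an affine function. As $Q_b$ is positive definite, the maxima are attained.\hfill$\square$

\end{document}
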